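\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsfonts,amssymb,amsmath,dsfont,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\mean}{\mathds{E}}
\newcommand{\var}{\mathds{V}}

\title{Two Skellam Variables Conditioned to Be Equal:\\A Short Proof of the Gaussian Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We give a short, elementary proof of the following result of \citet{PD21}. Their error terms are $o(1)$; the argument below yields $O(1/n)$ at no extra cost.

\begin{proposition}\label{th:main}
Fix $\tau_A, \tau_B, \tau_C, \tau_D \ge 0$, and take independent Poisson variables $A_n$, $B_n$, $C_n$, $D_n$ with means $n\tau_A$, $n\tau_B$, $n\tau_C$, $n\tau_D$. Let $X_n$ have the law of $A_n - B_n$ given that $A_n - B_n = C_n - D_n$.
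\begin{enumerate}
\item\label{case:zero} If one of the sums $\tau_A + \tau_B$, $\tau_B + \tau_C$, $\tau_C + \tau_D$, $\tau_D + \tau_A$ is zero, then $X_n = 0$ almost surely.
\item\label{case:main} If these four sums are positive, then as $n \to +\infty$,
\[
  \mean(X_n) = nE + E' + O(1/n), \qquad \var(X_n) = nV + V' + O(1/n),
\]
with the constants
\begin{align*}
E &= \frac{\tau_A \tau_C - \tau_B \tau_D}{\sqrt{(\tau_A + \tau_D)(\tau_B + \tau_C)}},
&
V &= \frac{(\tau_A\tau_C + 2\tau_A\tau_B + \tau_B\tau_D) (\tau_A\tau_C + 2\tau_C\tau_D + \tau_B\tau_D)}
          {2\big[(\tau_A + \tau_D)(\tau_B + \tau_C)\big]^{3/2}}, \\
E' &= - \frac{\tau_A \tau_C - \tau_B \tau_D}{4 (\tau_A + \tau_D)(\tau_B + \tau_C)},
&
V' &= - \frac{(\tau_A\tau_C + \tau_B\tau_D)(\tau_A\tau_B + \tau_C\tau_D) + 4\tau_A\tau_B\tau_C\tau_D}
             {4\big[(\tau_A + \tau_D)(\tau_B + \tau_C)\big]^2}.
\end{align*}
Moreover $V > 0$, and $(X_n - nE)/\sqrt{nV}$ converges in law to a standard Gaussian variable.
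\end{enumerate}
\end{proposition}

We write the conditioning event as $A_n + D_n = B_n + C_n$. Its probability is positive, since all four variables may vanish. If $\tau_A + \tau_D = 0$ or $\tau_B + \tau_C = 0$, it forces all four to vanish. If $\tau_A + \tau_B = 0$ or $\tau_C + \tau_D = 0$, one of the two differences is zero. This settles case~\ref{case:zero}, and from now on the four sums are positive. Individual coefficients may still be zero; this needs no separate treatment.

The only earlier proof that we know is that of \citet{PD21}. It estimates the generating function of $X_n$ with Stirling's formula and the Laplace method, in dimension three, two or one according to which coefficients vanish, and then invokes the Quasi-powers Theorem of \citet{H98}. We start from the same generating function, but use none of these three tools. The binomial theorem reduces it to a single series, and a first-order differential equation gives the one estimate that we need. Apart from one-variable real calculus, we rely only on the continuity theorem for moment generating functions.

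\section{Exact Formula: One Series Is Enough}\label{sec:exact}

For $t > 0$ and $u > 0$, set
\[
  G(t) = \sum_{k \ge 0} \frac{t^{2k}}{k!^2}
  \qquad \text{and} \qquad
  \gamma(u) = (\tau_A u + \tau_D)(\tau_B/u + \tau_C) > 0.
\]
Group the possible values $(a,b,c,d)$ of the four variables according to $k = a + d = b + c$. With the convention $0^0 = 1$, two applications of the binomial theorem give
\begin{align*}
  \sum_{\substack{a,b,c,d \ge 0\\ a + d = b + c}}
  \frac{(n\tau_A)^a}{a!} \frac{(n\tau_D)^d}{d!} \frac{(n\tau_B)^b}{b!} \frac{(n\tau_C)^c}{c!} \, u^{a-b}
  &= \sum_{k \ge 0} \frac{(n\tau_A u + n\tau_D)^k}{k!} \, \frac{(n\tau_B/u + n\tau_C)^k}{k!} \\
  &= G\big(n\sqrt{\gamma(u)}\big).
\end{align*}
The left-hand side is $\mean(u^{X_n})$ times a factor that does not depend on $u$. Hence
\begin{equation}\label{eq:pgf}
  \mean(u^{X_n}) = \frac{G\big(n\sqrt{\gamma(u)}\big)}{G\big(n\sqrt{\gamma(1)}\big)}.
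\end{equation}

To differentiate the logarithm of this expression, we introduce the operator $\delta = \frac{t}{2} \frac{d}{dt}$ and the functions
\[
  m = \delta \log G = \frac{\delta G}{G}
  \qquad \text{and} \qquad
  v = \delta m = \frac{\delta^2 G}{G} - m^2.
\]
Since $\delta$ multiplies $t^{2k}$ by $k$, we have $m \ge 0$ and $\delta^2 G = t^2 G$. Thus $m$ solves the Riccati equation
\begin{equation}\label{eq:riccati}
  \frac{t}{2} \, m' = v = t^2 - m^2.
\end{equation}

These functions are classical, although we use no further fact about them. The series $G(t)$ is the Bessel function $I_0(2t)$, and $m$ and $v$ are the mean and variance of a Bessel distribution \citep{YK00}. For $t = n\sqrt{\gamma(1)}$, this is the conditional law of $A_n + D_n$. That interpretation and the identity $v + m^2 = t^2$ can be found in \citet[Lemmas~2.1 and~2.2]{D26}.

\section{Asymptotics: The Riccati Equation Is Contracting}\label{sec:asymptotics}

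The next estimates are a special case of \citet[Proposition~3.1]{GIOS16}, where they are deduced from a complete asymptotic expansion of $G$. We obtain them directly, by comparing $m$ with an approximate solution of~\eqref{eq:riccati}. Comparison in a Riccati equation is an established way of bounding ratios of Bessel functions; see for instance \citet{RS16}.

\begin{lemma}[Bessel Mean and Variance]\label{th:bessel}
As $t \to +\infty$, we have $m(t) = t - \frac14 + O(1/t)$ and $v(t) = \frac{t}{2} + O(1/t)$.
\end{lemma}

\begin{proof}
For $t \ge 1$, let $h = \sqrt{t^2 - t/2}$, the value that $m$ would take if $v$ were exactly $t/2$. Then $h \ge t/2$ and
\[
  h' = \frac{t - 1/4}{h} = \sqrt{1 + \frac{1}{16 h^2}},
\]
so $|1 - h'| \le t^{-2}$ and $h = t - \frac14 + O(1/t)$. Equation~\eqref{eq:riccati} reads $m' = 1 - \frac{2}{t}(m^2 - h^2)$. The difference $r = m - h$ therefore satisfies
\[
  r' + \rho \, r = 1 - h', \qquad \text{where} \quad \rho = \frac{2(m + h)}{t} \ge 1.
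\]
Multiply by $\exp\big(\int_1^t \rho\big)$ and integrate from $1$ to $t$. Since $\int_x^t \rho \ge t - x$ for $1 \le x \le t$, we get, for $t \ge 2$,
\[
  |r(t)| \le |r(1)| \, e^{1-t} + \int_1^t \frac{e^{x-t}}{x^2} \, dx
  \le |r(1)| \, e^{1-t} + e^{-t/2} + \frac{4}{t^2},
\]
the integral being split at $t/2$. So $r = O(t^{-2})$. Both estimates follow, because $m = h + r$ and $v - t/2 = h^2 - m^2 = -r(2h + r)$.
\end{proof}

We now return to $X_n$. For real $s$, let
\[
  K_n(s) = \log \mean(e^{sX_n}), \qquad \ell(s) = \log \gamma(e^s), \qquad t = n e^{\ell(s)/2}.
\]
By~\eqref{eq:pgf}, $K_n(s)$ is $\log G(t)$ plus a constant, and $dt/ds = \ell'(s) \, t/2$. The chain rule, followed by Lemma~\ref{th:bessel}, gives
\begin{align}
  K_n'(s) &= \ell' \, m(t)
  = n e^{\ell/2} \, \ell' - \frac{\ell'}{4} + O(1/n), \label{eq:first} \\
  K_n''(s) &= \ell'' \, m(t) + (\ell')^2 \, v(t)
  = n e^{\ell/2} \Big( \ell'' + \frac{(\ell')^2}{2} \Big) - \frac{\ell''}{4} + O(1/n), \label{eq:second}
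\end{align}
where $\ell$ and its derivatives are taken at $s$. The errors are uniform for $|s| \le 1$, because $\ell$, $\ell'$ and $\ell''$ are bounded there. The proposition follows from these two lines.

\subsection{Mean and variance}

We have $\mean(X_n) = K_n'(0)$ and $\var(X_n) = K_n''(0)$, so it remains to identify the constants. Write $\gamma(e^s) = p e^s + w + q e^{-s}$, with $p = \tau_A\tau_C$, $q = \tau_B\tau_D$ and $w = \tau_A\tau_B + \tau_C\tau_D$. Then
\begin{gather*}
  \ell'(0) = \frac{p - q}{\gamma(1)}, \qquad
  \ell''(0) = \frac{(p+q)(p+w+q) - (p-q)^2}{\gamma(1)^2} = \frac{(p+q)w + 4pq}{\gamma(1)^2}, \\
  \ell''(0) + \frac{\ell'(0)^2}{2}
  = \frac{(p+q)^2 + 2(p+q)w + 4pq}{2\gamma(1)^2}
  = \frac{(p + 2\tau_A\tau_B + q)(p + 2\tau_C\tau_D + q)}{2\gamma(1)^2}.
\end{gather*}
Since $e^{\ell(0)} = \gamma(1) = (\tau_A + \tau_D)(\tau_B + \tau_C)$, the right-hand sides of~\eqref{eq:first} and~\eqref{eq:second} at $s = 0$ are $nE + E' + O(1/n)$ and $nV + V' + O(1/n)$.

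\subsection{Gaussian limit}

The two factors in the numerator of $V$ are
\[
  \tau_A(\tau_B + \tau_C) + \tau_B(\tau_A + \tau_D)
  \qquad \text{and} \qquad
  \tau_C(\tau_A + \tau_D) + \tau_D(\tau_B + \tau_C).
\]
Both are positive in case~\ref{case:main}, so $V > 0$. Let $Z_n = (X_n - nE)/\sqrt{nV}$, fix a real number $z$, and put $s_n = z/\sqrt{nV}$. By Taylor's formula, there is some $\xi_n$ between $0$ and $s_n$ such that
\[
  \log \mean(e^{zZ_n}) = K_n(s_n) - nE s_n
  = \big(K_n'(0) - nE\big) s_n + \frac{z^2}{2} \, \frac{K_n''(\xi_n)}{nV}.
\]
The first term tends to $0$ by~\eqref{eq:first}. Since $\xi_n \to 0$, the uniform estimate~\eqref{eq:second} and the continuity of $\ell$, $\ell'$, $\ell''$ give $K_n''(\xi_n)/n \to V$. Hence $\mean(e^{zZ_n}) \to e^{z^2/2}$ for every real $z$.

The continuity theorem \citep{C42} states that if the moment generating functions of $Z_n$ and $Z$ are finite on an open interval containing $0$, and the former converge pointwise to the latter there, then $Z_n$ converges in law to $Z$. Taking $Z$ standard Gaussian completes the proof of Proposition~\ref{th:main}. \qed

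\end{document}
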